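# A Subspace Method for the Symmetric Eigenvalue Problem: Convergence for One Vector and Counterexamples for Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether the Riemannian Yuan–Stoer subspace method converges on the symmetric eigenvalue problem over the Stiefel manifold $St(p,n)$. The answer depends on $p$. For $p=1$ and exact line searches, the iterates converge to an eigenvector from every starting point, and the residual falls below $\epsilon$ within $O(L^2/\epsilon^2)$ steps, where $L$ is the spread of the spectrum. For $p=1$, parallel translation and strong Wolfe steps with curvature constant $b_2<1/3$, the residuals have lower limit zero. Both results extend to the untruncated Hestenes–Stiefel and Polak–Ribière–Polyak methods, the second for every $b_2<1$ if non-descent directions are reset. For $2\le p\le n-2$, with geodesics and parallel translation, all three methods can fail under strong Wolfe steps with Armijo constant $b_1<1/9$ and any $b_2$. For $5\le p\le n-5$ they can fail although every step ends at a local minimizer along its geodesic, and every step except the first ends at the first one.

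**Key words:** *subspace method, conjugate gradient method, Rayleigh quotient, Stiefel manifold, global convergence*

**Mathematics Subject Classification:** *90C30, 65K05, 65F15*

## 1 Introduction

Wei [13] carried the subspace method of Yuan and Stoer [15] over to Riemannian manifolds and analysed it for uniformly convex functions. The method was then tested on a problem equivalent to

$$\min\ f(X)=\tfrac12\operatorname{tr}(X^TAX),\qquad X\in St(p,n)=\{X\in\mathbb R^{n\times p}:X^TX=I_p\},\tag{1.1}$$

with $A$ symmetric. The analysis does not cover this problem. For $p\ge2$ the minimizers are never isolated, and for $p=1$ the initial sublevel set usually contains saddle points. We ask whether the method nevertheless converges on its own test problem.

With exact line searches on the sphere, the method reduces to the Hestenes–Stiefel (HS) method. The question therefore also concerns the conjugate gradient eigensolvers that go back to [1] and were given geometric form in [4, 12]. Global convergence is known for a modified Bradbury–Fletcher method [14], and for Riemannian methods of Fletcher–Reeves, Dai–Yuan and hybrid type [8–11]. For a related eigensolver, [16] proves convergence of the Fletcher–Reeves version and notes that the often faster Polak–Ribière–Polyak (PRP) version is much harder to analyse. On specially constructed functions, HS and PRP can fail [2, 3, 7], and the usual remedies are restarts and truncation [5]. For the unmodified methods on (1.1), we know of neither a global convergence theorem nor a counterexample.

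We prove convergence for $p=1$ (Theorems 4.2 and 4.5). The main tool is a weighted gap between the two Ritz values of the search plane, which increases up to second order terms for *every* choice of direction in the Yuan–Stoer subspace. The theorems do not assert that the limiting eigenvalue is the smallest. For $2\le p\le n-2$ we give counterexamples with diagonal $A$, geodesic steps and parallel translation (Theorem 5.2).

Section 2 recalls the methods, and section 3 introduces the weighted gap. Section 4 contains the convergence theorems and section 5 the counterexamples.

## 2 Notations, Definitions and Preliminary Results

We give $St(p,n)$ the metric induced by $\mathbb R^{n\times p}$ and put $L=\lambda_{\max}(A)-\lambda_{\min}(A)$. For a retraction $R$, the iteration is $x_{k+1}=R_{x_k}(\alpha_kd_k)$, with $g_k=\operatorname{grad}f(x_k)$ and $d_0=-g_0$. It stops if $g_k=0$, and statements about limits refer to runs that do not stop. If $\mathcal T_k$ denotes the vector transport from $x_k$ to $x_{k+1}$, we set

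$$s_k=\alpha_k\mathcal T_kd_k,\qquad y_k=g_{k+1}-\mathcal T_kg_k .$$

### 2.1 Wolfe conditions and search directions

**Definition 2.1.** Let $0<b_1<b_2<1$. A step length $\alpha_k>0$ satisfies the strong Wolfe conditions if

$$f(x_{k+1})\le f(x_k)+b_1\alpha_k\langle g_k,d_k\rangle,\tag{2.1}$$

$$|\langle g_{k+1},\mathcal T_kd_k\rangle|\le-b_2\langle g_k,d_k\rangle.\tag{2.2}$$

We omit the bound $\alpha_k\le1$ of [13, Definition 2.4], under which such steps need not exist.

Write $g,s,y$ for $g_{k+1},s_k,y_k$. The subspace method minimizes a quadratic model on $\Omega_k=\operatorname{span}\{g,s\}$. If $g$ and $s$ are collinear, it takes $d_{k+1}=-\langle g,s\rangle s/\langle y,s\rangle$. Otherwise it chooses $\rho_k$ with

$$\rho_k\langle y,s\rangle-\langle g,y\rangle^2>0\tag{2.3}$$

and takes

$$d_{k+1}=\frac{\big(\langle g,y\rangle\langle g,s\rangle-\langle y,s\rangle\|g\|^2\big)g+\big(\langle g,y\rangle\|g\|^2-\rho_k\langle g,s\rangle\big)s}{\rho_k\langle y,s\rangle-\langle g,y\rangle^2}.\tag{2.4}$$

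When $\langle y,s\rangle>0$ the model is strictly convex, so $d_{k+1}$ is a descent direction. The two choices in [13, 15] are

$$\rho_k=\frac{\langle y,s\rangle}{\|s\|^2}\Big(\|g\|^2-\frac{\langle g,s\rangle^2}{\|s\|^2}\Big)+\frac{\langle g,y\rangle^2}{\langle y,s\rangle}\qquad\text{and}\qquad\rho_k=2\frac{\langle g,y\rangle^2}{\langle y,s\rangle}.\tag{2.5}$$

The HS and PRP directions are, respectively,

$$d_{k+1}=-g+\frac{\langle g,y\rangle}{\langle y,s\rangle}s\qquad\text{and}\qquad d_{k+1}=-g+\frac{\langle g,y\rangle}{\|g_k\|^2}\mathcal T_kd_k.\tag{2.6}$$

Suppose that $\langle g,s\rangle=0<\langle y,s\rangle$ at every step. Then (2.4) is a positive multiple of the HS direction for every $\rho_k$ satisfying (2.3). If the transport is also isometric, the two directions in (2.6) coincide.

## 3 Subspace Method on the Sphere

In sections 3 and 4 we take $p=1$. Then $g_k=Ax_k-\lambda_kx_k$, where $\lambda_k=x_k^TAx_k$. In this section we assume only that $d_0=-g_0$ and that each $d_{k+1}$ is a descent direction in $\Omega_k$.

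### 3.1 The search plane

Let $u_k=d_k/\|d_k\|$ and $\Pi_k=\operatorname{span}\{x_k,u_k\}$. The new point and the unit tangent of the search arc at that point are

$$x_{k+1}=x_k\cos\delta_k+u_k\sin\delta_k,\qquad v_k=-x_k\sin\delta_k+u_k\cos\delta_k .$$

We allow two retractions: the exponential map, for which $\delta_k=\alpha_k\|d_k\|$, and the QR retraction, for which $\delta_k=\arctan(\alpha_k\|d_k\|)$. Parallel translation along the arc sends $u_k$ to $v_k$. The projection transport used in the experiments of [13] sends $u_k$ to $v_k\cos\delta_k$. Both transports are the identity on $\Pi_k^\perp$. Put

$$\gamma_k=-\langle g_k,u_k\rangle>0,\qquad\gamma_k'=\langle g_{k+1},v_k\rangle,\qquad\Delta_k=\lambda_k-\lambda_{k+1}.$$

Let $G_k>0$ be the gap between the two Ritz values of $A$ on $\Pi_k$. At angle $t$ along the arc, the Rayleigh quotient equals a constant plus $G_k\sin^2(t-\delta_k^*)$, with $\delta_k^*\in(0,\pi/2)$. The line search is *exact* if $\delta_k=\delta_k^*$. In general, let $e_k\in[0,\pi/2]$ be the distance from $\delta_k-\delta_k^*$ to $\pi\mathbb Z$. Then

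$$2\gamma_k=G_k\sin2\delta_k^*,\qquad2|\gamma_k'|=G_k\sin2e_k,\qquad\Delta_k=G_k(\sin^2\delta_k^*-\sin^2e_k).\tag{3.1}$$

We omit the index $k$ when there is no ambiguity.

**Lemma 3.1.** *With parallel translation, a strong Wolfe step satisfies $e<\delta^*$, $e<\pi/4$, $\sin2e\le b_2\sin2\delta^*$, and*

$$\Delta\ge(1-b_2^2)G\sin^2\delta^*\ge(1-b_2^2)\frac{\gamma^2}{G},\qquad\delta\le\frac{\tan\delta^*}{2b_1}.\tag{3.2}$$

*Proof.* Since $\Delta>0$, we have $e<\delta^*$. Condition (2.2) reads $\sin2e\le b_2\sin2\delta^*$, which rules out $\pi/4\le e<\delta^*$. As $\cos e\ge\cos\delta^*$, it also gives $\sin e\le b_2\sin\delta^*$. With (3.1), this proves the bounds on $\Delta$. Finally, (2.1) gives $2b_1\delta\gamma\le\Delta\le G\sin^2\delta^*$. □

### 3.2 A weighted Ritz gap

Let $\Pi$ be a plane with orthogonal projector $P$ and orthonormal basis $z_1,z_2$. Let $S$ be the Gram matrix of the vectors $(I-P)Az_i$, and let $Q_{ij}=z_i^T(A-\lambda I)z_j$. Define

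$$W(\Pi,\lambda)=\operatorname{tr}S\operatorname{tr}Q-\operatorname{tr}(SQ)=S_{11}Q_{22}+S_{22}Q_{11}-2S_{12}Q_{12}.$$

This number does not depend on the basis. Put $W_k=W(\Pi_k,\lambda_{k+1})$, and let $\sigma_k$ be the value of $\operatorname{tr}S$ for $\Pi_k$.

Let $a_k$ and $\bar a_k$ be the residuals of the Ritz vectors $x_k\cos\delta_k^*+u_k\sin\delta_k^*$ and $-x_k\sin\delta_k^*+u_k\cos\delta_k^*$. In this basis,

$$W_k=G_k\big(\|a_k\|^2\cos^2e_k-\|\bar a_k\|^2\sin^2e_k\big),\qquad\sigma_k=\|a_k\|^2+\|\bar a_k\|^2\le2L^2.\tag{3.3}$$

Splitting the gradients along $\Pi_k$ and $\Pi_k^\perp$ gives, for a suitable sign,

$$\|g_k\|^2=\|a\cos\delta^*-\bar a\sin\delta^*\|^2+\gamma^2,\qquad\|g_{k+1}\|^2=\|a\cos e\pm\bar a\sin e\|^2+\gamma'^2.\tag{3.4}$$

**Lemma 3.2.** *We have $W_0=\sigma_0\Delta_0$ and, for $k\ge1$,*

$$|W_k-W_{k-1}-\sigma_k\Delta_k|\le L\big(\gamma_k^2+(\gamma_{k-1}')^2\big).\tag{3.5}$$

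*Proof.* By definition, $W_k=W(\Pi_k,\lambda_k)+\sigma_k\Delta_k$. Since $Ax_0\in\Pi_0$, we have $W(\Pi_0,\lambda_0)=0$. For $k\ge1$ it remains to compare $W(\Pi_k,\lambda_k)$ with $W(\Pi_{k-1},\lambda_k)$. If $\Omega_{k-1}$ is a line, the two planes coincide.

Otherwise put $B=A-\lambda_kI$, take any orthonormal basis $u,w$ of $\Omega_{k-1}$, and write $g_k=cu+c'w$. For the basis $x_k,u$ we have

$$Q_{11}=0,\quad Q_{12}=c,\quad Q_{22}=u^TBu,\quad S_{11}=c'^2,\quad S_{12}=c'w^TBu.$$

Hence

$$W(\operatorname{span}\{x_k,u\},\lambda_k)=(c'u-cw)^TB(c'u-cw)-\langle g_k,u\rangle^2\,w^TBw .$$

The vector $c'u-cw$ is $g_k$ turned through a right angle in $\Omega_{k-1}$, so the first term does not depend on $u$. Take $u=u_k$ and $u=v_{k-1}$, and use $\|B\|\le L$. □

## 4 Convergence Analysis

We first treat Wolfe steps. The key fact is that the Ritz gap cannot close while the gradient stays away from zero.

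**Lemma 4.1.** *In the setting of section 3, use parallel translation and strong Wolfe steps. Assume that either*

*(i) $b_2<1/3$, or*

*(ii) $d_{k+1}+g_{k+1}$ is a multiple of $v_k$ for every $k$.*

*If $\|g_k\|\ge\epsilon>0$ for all $k$, then $\inf_kG_k>0$.*

*Proof.* We have $\sum\Delta_k\le L$ and $G_k\le L$. So $\sum\gamma_k^2<\infty$ by (3.2), and $W_k$ converges by (3.5).

Suppose that $\inf G_k=0$. Since $|W_k|\le G_k\sigma_k$, the limit of $W_k$ is zero. If $G_k\ge c>0$ along some subsequence, then $\delta^*,e\to0$ along it by (3.2). Equations (3.3) and (3.4) would then give $W_k\ge c\epsilon^2-o(1)$. Hence $G_k\to0$.

By (3.4), $\sigma_k\ge\epsilon^2-o(1)$, and by (3.2), $\gamma_k^2=o(\Delta_k)$. Summing (3.5) over the indices after $k$, we get for large $k$

$$-W_k\ge\sum_{j>k}(\sigma_j\Delta_j-2L\gamma_j^2)-L\gamma_k^2\ge-LG_k^2 .$$

Dividing by $G_k$ and using (3.3) and $e<\pi/4$, we obtain

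$$\|a\|\le\|\bar a\|\tan e+o(1).\tag{4.1}$$

With (3.4), this gives

$$\|g_{k+1}\|\le\|\bar a\|\frac{\sin2e}{\cos e}+o(1),\qquad\|g_k\|\ge\|\bar a\|\frac{\sin(\delta^*-e)}{\cos e}-o(1).\tag{4.2}$$

*Case (i).* By Lemma 3.1,

$$(1-b_2)\sin2e\le b_2(\sin2\delta^*-\sin2e)\le2b_2\sin(\delta^*-e).$$

So (4.2) yields $\|g_{k+1}\|\le\frac{2b_2}{1-b_2}\|g_k\|+o(1)$. The factor is less than one, so $g_k\to0$, a contradiction.

*Case (ii).* Put $B=A-\lambda_kI$. The components of $g_k$ and $Bu_k$ in $\Pi_k^\perp$ are $a\cos\delta^*-\bar a\sin\delta^*$ and $a\sin\delta^*+\bar a\cos\delta^*$. Using (4.1), $|\cos2\delta^*|\le\cos2e$ and $\cos2e\ge(1-b_2^2)^{1/2}$, we find

$$\begin{aligned}g_k^TBu_k&=\tfrac12(\|a\|^2-\|\bar a\|^2)\sin2\delta^*+\langle a,\bar a\rangle\cos2\delta^*+o(1)\\&\le-\frac{\|\bar a\|^2\cos2e}{2\cos^2e}(\sin2\delta^*-\sin2e)+o(1)\\&\le-(b_2^{-1}-1)(1-b_2^2)^{1/2}\,\|\bar a\|^2\tan e+o(1).\end{aligned}$$

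By (4.2), $\|\bar a\|^2\tan e\ge\|\bar a\|^2\sin^2e\ge\epsilon^2/4-o(1)$. Hence $\limsup g_k^TBu_k<0$.

Write $u_k=-\mu g_k+\nu v_{k-1}$ with $\mu>0$. Since $\gamma_{k-1}'\to0$, the coefficients are bounded, and $\mu\|g_k\|^2=\gamma_k+\nu\gamma_{k-1}'\to0$. From $\nu v_{k-1}=u_k+\mu g_k$ we get $\nu^2=1+o(\mu)$ and

$$u_k^TBu_k-v_{k-1}^TBv_{k-1}=-2\mu\,g_k^TBu_k+o(\mu)>0$$

for large $k$. The left side is the change in the sum of the Ritz values from $\Pi_{k-1}$ to $\Pi_k$. On $\Pi_k$ that sum equals $2\lambda_{k+1}+G_k\cos2e_k$. Since $\lambda_k$ decreases, the positive sequence $G_k\cos2e_k$ is eventually increasing. This contradicts $G_k\to0$. □

The next proof combines Lemma 4.1 with the familiar observation that a short step acts like a restart; compare [5].

**Theorem 4.2.** *Let $p=1$, and use either retraction, parallel translation and strong Wolfe steps. Consider either*

*(i) the subspace method with $b_2<1/3$, where each $\rho_k$ is one of the values (2.5) and satisfies (2.3); or*

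*(ii) the HS or PRP method with any $b_2<1$, where $d_k$ is replaced by $-g_k$ if it is not a descent direction.*

*Then, for every $A$ and $x_0$, we have $\liminf_{k\to\infty}\|g_k\|=0$, and $\lambda_k$ converges to an eigenvalue of $A$.*

*Proof.* By (2.2), $\langle y_k,v_k\rangle=\gamma_k+\gamma_k'\ge(1-b_2)\gamma_k>0$. By induction, all directions used are descent directions.

Suppose that $\|g_k\|\ge\epsilon>0$ for all $k$. Lemma 4.1 and (3.2) give $\delta_k^*\to0$, $\gamma_k\to0$ and $\delta_k=O(\gamma_k)$. Also $\|y_k\|\le\|g_{k+1}-g_k\|+\|g_k-\mathcal T_kg_k\|=O(\delta_k)$. Hence $y_k\to0$, and $\|y_k\|\le K\langle y_k,v_k\rangle$ for some constant $K$.

We claim that $d_{k+1}$ is a positive multiple of

$$-(1+o(1))\,g_{k+1}+O(1)\,v_k.\tag{4.3}$$

This is immediate for HS and for a reset. For PRP it follows because $\|d_{k+1}\|\le L+o(1)\|d_k\|$, so that $d_k$ is bounded. In the subspace method the collinear case cannot occur for large $k$, and (2.4) is a positive multiple of

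$$-\Big(1-\frac{\langle g,y\rangle\gamma_k'}{\|g\|^2\langle y,v_k\rangle}\Big)g+\Big(\frac{\langle g,y\rangle}{\langle y,v_k\rangle}-\frac{\rho_k\|s\|\gamma_k'}{\|g\|^2\langle y,v_k\rangle}\Big)v_k .$$

Both values (2.5) satisfy $0\le\rho_k\|s\|\le(1+2K^2)\|g\|^2\langle y,v_k\rangle$, which proves the claim.

The vector (4.3) is bounded, and its inner product with $g_{k+1}$ is at most $-\epsilon^2+o(1)$. So $\gamma_{k+1}$ stays away from zero, a contradiction. Finally, $\lambda_k$ decreases and lies within $\|g_k\|$ of the spectrum, so its limit is an eigenvalue. □

**Remark 4.3.** In [13] the projection transport is used on the ground that isometry is unnecessary on compact manifolds. With Wolfe steps, however, the method can then break down. Take $A=\operatorname{diag}(0,1)$, $x_0=(\sin\eta,\cos\eta)^T$, the QR retraction and $\delta_0=\pi/2-2\eta$, with $\eta>0$ small. Then $\gamma_0'=-\gamma_0$ and $\Delta_0=2\gamma_0\tan\delta_0$. So (2.1) holds for every $b_1$, and (2.2) holds once $\sin2\eta\le b_2$. But $\langle y_0,v_0\rangle=-(1-\sin2\eta)\gamma_0<0$, and $d_1$ is an ascent direction.

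We now turn to exact line searches, where both transports are allowed. Here $g_{k+1}\perp\Pi_k$ and $\gamma_k^2\le\Delta_kG_k$. With $W_{-1}=0$, equation (3.3) and Lemma 3.2 give

$$W_k=G_k\|g_{k+1}\|^2,\qquad\sigma_k\ge\|g_{k+1}\|^2,\qquad W_k\ge W_{k-1}+\Delta_k(\sigma_k-LG_k).\tag{4.4}$$

For all three methods, $d_{k+1}$ is a positive multiple of

$$-g_{k+1}+\frac{\langle g_{k+1},y_k\rangle}{\tau_k\gamma_k}v_k,\qquad\text{where }\tau_k\ge\cos\delta_k.\tag{4.5}$$

Indeed, $\tau_k=1$ for parallel translation. For projection, $\tau_k=\cos\delta_k$ in the subspace and HS methods, and $\tau_k=1/\cos\delta_k$ in the PRP method.

**Lemma 4.4.** *Use exact line searches and the directions (4.5). Put $\tilde\Delta_k=\max\{2\Delta_k-G_k,0\}\le\Delta_k$. Then, for $k\ge1$,*

$$|\sqrt{\sigma_k}-\sqrt{\sigma_{k-1}}|\le\frac{LG_k}{2\|g_k\|}.\tag{4.6}$$

*If moreover $4L\Delta_k\le\|g_k\|^2$, then*

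$$G_k\le2\tilde\Delta_{k-1}+12\Delta_k.\tag{4.7}$$

*Proof.* Put $\hat g=g_k/\|g_k\|$ and $v=v_{k-1}$. Write $u_k=-\hat g\cos\theta+v\sin\theta$, so that $\cos\theta=\gamma_k/\|g_k\|$.

If $P_k$ projects onto $\Pi_k$, then $2\sigma_k=\|AP_k-P_kA\|_F^2$ and $\|P_k-P_{k-1}\|_F=\sqrt2\cos\theta$. Since $\|AY-YA\|_F\le L\|Y\|_F$ for all $Y$, and $\gamma_k\le G_k/2$, we get (4.6).

Now put $B=A-\lambda_kI$, and let $\delta,\tau,G$ carry the index $k-1$. From $x_{k-1}=x_k\cos\delta-v\sin\delta$ we get

$$\langle\hat g,y_{k-1}\rangle=(1-\cos\delta)\|g_k\|+\hat g^TBv\,\sin\delta .$$

By (4.5), the left side equals $\tau G\sin\delta\cos\delta\tan\theta$. Therefore

$$\hat g^TBv=\tau G\cos\delta\tan\theta-\|g_k\|\tan(\delta/2).$$

Since $v^TBv=G$, it follows that

$$G_k-2\Delta_k=u_k^TBu_k=\hat g^TB\hat g\cos^2\theta+(1-2\tau\cos\delta)G\sin^2\theta+2\gamma_k\sin\theta\tan(\delta/2).$$

The first term is at most $L\Delta_kG_k/\|g_k\|^2\le G_k/4$. The second is at most $\tilde\Delta_{k-1}$, because $\tau\ge\cos\delta$ and $(1-2\cos^2\delta)G=2\Delta_{k-1}-G$. The third is at most $2\sqrt{\Delta_kG_k}\le G_k/4+4\Delta_k$. These bounds give (4.7). □

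**Theorem 4.5.** *Let $p=1$, and use exact line searches with either retraction and either transport. Consider the subspace method with any $\rho_k$ satisfying (2.3), the HS method or the PRP method. For every $A$ and $x_0$:*

*(i) if $\|g_k\|\ge\epsilon>0$ for $0\le k\le N$, then $N\le CL^2/\epsilon^2$, where $C$ is an absolute constant;*

*(ii) $x_k$ converges to an eigenvector of $A$.*

*Proof.* (i) Multiplying $A$ and $\epsilon$ by the same positive number changes neither the iterates nor the claim. So we may assume $L=\epsilon^2$. Put $K_k=W_k/\sigma_k$ and $K_{-1}=0$. For $k<N$, (4.4) and (4.6) give

$$0\le K_k\le G_k,\qquad(1+\Delta_k)K_k\ge\frac{K_{k-1}}{(1+G_k/2)^2}+\Delta_k.\tag{4.8}$$

Moreover, (4.7) holds whenever $\Delta_k\le1/4$.

Let $\eta=1/500$, and note that $\Delta_0\ge\gamma_0^2/G_0\ge1$. Split the indices $0,\dots,N-1$ into consecutive blocks, each consisting of an index $m$ with $\Delta_m>\eta$ followed by indices $k$ with $\Delta_k\le\eta$. We show that each block has length $O(\Delta_m)$. We may assume that its length is at least five.

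Within the block, (4.7) gives $G_{m+1}\le14\Delta_m$, and $K_k\le G_k\le14\eta$ for $k\ge m+2$. By (4.8), $K_m\ge\eta/(1+\eta)$, and hence $K_{m+2}\ge c(1+\Delta_m)^{-2}$ with an absolute constant $c>0$. For $k\ge m+3$,

$$K_k-K_{k-1}\ge\Delta_k-K_{k-1}G_k-K_k\Delta_k\ge\Delta_k-14\eta(2\Delta_{k-1}+13\Delta_k).$$

Thus $\Phi_k=K_k-28\eta\Delta_k$ satisfies $\Phi_k-\Phi_{k-1}\ge(1-210\eta)\Delta_k\ge\Delta_k/2$. For $k>m$, (4.8) gives $\Delta_k\le(1+\eta)K_k$, so that $K_k/2\le\Phi_k\le K_k$. Consequently, for $k\ge m+4$,

$$\Phi_k-\Phi_{k-2}\ge\tfrac12(\Delta_{k-1}+\Delta_k)\ge G_k/24\ge\Phi_k/24 .$$

So $\Phi_k$ grows geometrically from $\Phi_{m+2}\ge\frac c2(1+\Delta_m)^{-2}$, but never exceeds $14\eta$. The block therefore has length $O(1+\log(1+\Delta_m))=O(\Delta_m)$. Summing over the blocks gives $N\le C\sum_k\Delta_k\le CL=CL^2/\epsilon^2$.

(ii) Suppose that $\|g_m\|\ge\epsilon>0$ for infinitely many $m$. Choose such an $m\ge1$ with

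$$H:=\sum_{j\ge m-1}\Delta_j\le10^{-3}\epsilon^2/L.$$

We show by induction that $\|g_k\|\ge\epsilon/5$ for all $k\ge m$, which contradicts (i).

Assume the bound for the indices $m,\dots,k$. Then (4.7) holds at these indices, so $\sum_{j=m}^kG_j\le14H$. Since $\sigma_{m-1}\ge\epsilon^2$, (4.6) gives $\sqrt{\sigma_j}\ge\epsilon-35LH/\epsilon$. Hence $\sigma_j\ge0.9\epsilon^2$ for $m-1\le j\le k$.

For such $j$, (4.4) gives $W_j\ge W_{j-1}+\epsilon^2\Delta_j/2$ whenever $G_j\le14H$. This applies to $j=k$. It also applies to $j=k-1$ if $\tilde\Delta_{k-1}>0$, because then $G_{k-1}<2H$. As all $W_j$ are nonnegative,

$$G_k\|g_{k+1}\|^2=W_k\ge\tfrac12\epsilon^2(\tilde\Delta_{k-1}+\Delta_k)\ge\epsilon^2G_k/24 .$$

This completes the induction, and so $g_k\to0$.

All iterates lie in the Krylov space generated by $A$ and $x_0$, on which $A$ has simple eigenvalues. Since $\lambda_k$ converges, the only possible limit points are $\pm x^*$ for one unit eigenvector $x^*$. As $\langle x_k,x_{k+1}\rangle=\cos\delta_k>0$, only one sign occurs. □

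## 5 Counterexamples for Blocks

In this section we use the exponential map and parallel translation. Let $m\le\min\{p,n-p\}$, and take

$$A=\operatorname{diag}(2a_1,-2a_1,\dots,2a_m,-2a_m,0,\dots,0)$$

with real numbers $a_i>0$. For $\phi\in\mathbb R^m$ define $X(\phi)$ as follows. For $i\le m$, column $i$ has the entries $\cos(\phi^i/2)$ and $\sin(\phi^i/2)$ in rows $2i-1$ and $2i$, and zeros elsewhere. For $i>m$, column $i$ is the $(m+i)$-th coordinate vector. Then

$$f(X(\phi))=F(\phi):=\sum_{i=1}^ma_i\cos\phi^i .$$

Consider the maps that change the sign of one column and of the rows supporting it, or the sign of one unused row. They are isometries preserving $f$, and the torus $\{X(\phi)\}$ is a component of their common fixed point set. Hence the torus is totally geodesic and $\operatorname{grad}f$ is tangent to it. Its metric is $\frac14\|d\phi\|^2$, and the constant factor affects neither the search rays below nor the Wolfe conditions. It therefore suffices to work with $F$ on Euclidean $\mathbb R^m$.

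Our search lines converge geometrically to a line on which $F$ is constant. This mechanism goes back to Powell [7], and the alternating gradients and ratio $1/2$ of our first example also occur in [3]. Those papers build a function around a prescribed orbit. Here only the numbers $a_i$ are free, so the orbit has to be found.

A *model* consists of the following data:

- an affine subspace $E$, with direction space $V$, on which $F=0$;
- a vector $\omega\in V$ and an orthogonal map $U$ of $V^\perp$ such that $\nabla F(\psi+\omega)=U\nabla F(\psi)$ for all $\psi\in E$;
- a point $\psi_*\in E$ and a number $r\in(0,1)$.

Put $h(t)=\nabla F(\psi_*+t\omega)\in V^\perp$ and

$$w_*=\sum_{j\ge1}r^jh(j),\qquad z_*=-\sum_{j\ge1}jr^jh(j),\qquad q(t)=\langle h(t),z_*+tw_*\rangle .$$

We require of a model that

$$\|h(0)\|=1,\qquad1-\langle h(0),h(1)\rangle=1/r,\qquad q'(1)=0,\qquad q''(1)\ne0.\tag{5.1}$$

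Since $q(t+1)=r\big(q(t)+t\langle h(t),h(0)\rangle\big)$, the third condition is equivalent to $q'(0)=-1$.

**Lemma 5.1.** *Given a model and a sufficiently small $\varepsilon>0$, there are sequences $\phi_k,D_k\in\mathbb R^m$ and $t_k,\varepsilon_k>0$, with $\varepsilon_0=\varepsilon$ and $g_k=\nabla F(\phi_k)$, such that*

$$\begin{gathered}\phi_{k+1}=\phi_k+t_kD_k,\qquad\langle g_{k+1},D_k\rangle=0,\\ \varepsilon_{k+1}=\frac{\varepsilon_k\|g_k\|^2}{\langle g_{k+1},g_{k+1}-g_k\rangle},\qquad D_{k+1}=D_k-\varepsilon_{k+1}g_{k+1}.\end{gathered}\tag{5.2}$$

*Uniformly in $k$, we have $t_k=1+O(\varepsilon)$, $\|g_k\|=1+O(\varepsilon)$, and $F(\phi_k+tD_k)/\varepsilon_k=q(t)+O(\varepsilon)$ in $C^2[0,2]$. Moreover,*

$$\phi_0=\psi_*+O(\varepsilon),\qquad D_0=\omega+\varepsilon w_*+O(\varepsilon^2),\qquad\varepsilon_1=r\varepsilon+O(\varepsilon^2).\tag{5.3}$$

*For nearby models with the same $E$, the estimates are uniform, and each term depends continuously on $\varepsilon$ and the model.*

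*Proof.* Introduce coordinates $\xi_k=(\chi_k,\omega_k,z_k,w_k)\in V^2\times(V^\perp)^2$ by

$$\phi_k=\psi_*+k\omega+\chi_k+\varepsilon_kU^kz_k,\qquad D_k=\omega_k+\varepsilon_kU^kw_k .$$

Since $F=0$ on $E$, the function $F(\phi_k+tD_k)/\varepsilon_k$ extends smoothly to $\varepsilon_k=0$, with derivatives locally bounded uniformly in $k$. Its value there is $\langle\nabla F(\psi_*+\chi_k+t\omega_k),z_k+tw_k\rangle$. At $\xi_*=(0,\omega,z_*,w_*)$ this equals $q(t)$.

By (5.1) and the implicit function theorem, for $(\xi_k,\varepsilon_k)$ near $(\xi_*,0)$ there is a unique stationary point $t_k$ near $1$. Then (5.2) takes the form

$$\xi_{k+1}=\Psi_k(\xi_k,\varepsilon_k),\qquad\varepsilon_{k+1}=\varepsilon_kr_k(\xi_k,\varepsilon_k).$$

With $P_V$ the orthogonal projector onto $V$, the map $\Psi_k$ is given by

$$\begin{aligned}\chi_{k+1}&=\chi_k+t_k\omega_k-\omega,&\omega_{k+1}&=\omega_k-\varepsilon_{k+1}P_Vg_{k+1},\\z_{k+1}&=U^{-1}(z_k+t_kw_k)/r_k,&w_{k+1}&=U^{-1}w_k/r_k-U^{-k-1}(I-P_V)g_{k+1}.\end{aligned}$$

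The maps $\Psi_k$ and $r_k$ are smooth uniformly in $k$, and they do not depend on $k$ when $\varepsilon_k=0$. Substitution shows that $r_k(\xi_*,0)=r$ and $\Psi_k(\xi_*,0)=\xi_*$. Let $J=\partial_\xi\Psi_k(\xi_*,0)$.

We now use Perron's method [6]. Choose $\bar r\in(r,1)$ different from the moduli of the eigenvalues of $J$, and give sequences the norm $\sup_k\bar r^{-k}\|\cdot\|$. The operator $(\eta_k)\mapsto(\eta_{k+1}-J\eta_k)$ has a bounded right inverse $\mathcal G$. It is obtained by summing forwards on the spectral subspace inside the circle of radius $\bar r$, and backwards on the one outside.

With $\eta_k=\xi_k-\xi_*$, consider the map

$$\big((\eta_k),(\varepsilon_k)\big)\mapsto\Big(\mathcal G\big[\Psi_k(\xi_*+\eta_k,\varepsilon_k)-\xi_*-J\eta_k\big],\ (\varepsilon,\varepsilon_0r_0,\varepsilon_1r_1,\dots)\Big).$$

Near the origin, its first component has Lipschitz constants $o(1)$ in $(\eta_k)$ and $O(1)$ in $(\varepsilon_k)$. For the second component the constants are $o(1)$ and $r/\bar r+o(1)$. So for large $C$ it is a contraction on a small ball in the norm $\|(\eta_k)\|+C\|(\varepsilon_k)\|$. It moves the origin by $C\varepsilon$, and hence has a fixed point of norm $O(\varepsilon)$. The numbers $\varepsilon_k$ are positive because $r_k$ is close to $r$.

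The same $J$ and $\bar r$ serve for nearby models. Each term of each Picard iterate is continuous in $\varepsilon$ and the model, and the iterates converge uniformly. This gives the continuity assertion.

Finally, $P_Vg_k=O(\varepsilon_k)$ and $\omega_k\to\omega$, so $\omega_0=\omega+O(\varepsilon^2)$. All the estimates now follow. □

**Theorem 5.2.** *Use the exponential map and parallel translation on $St(p,n)$. Assume that either*

*(i) $2\le p\le n-2$ and $b_1<1/9$, or*

*(ii) $5\le p\le n-5$ and $b_1\le1/2$.*

*Then there are a diagonal matrix $A$ and a sequence of iterates with $d_0=-g_0$ and*

$$\inf_k\|g_k\|>0,$$

*generated by each of the following: the subspace method with any $\rho_k$ satisfying (2.3), the HS method and the PRP method. Every step satisfies (2.1) and $\langle g_{k+1},s_k\rangle=0$, hence (2.2) for every $b_2$.*

*In case (ii), every step ends at a strict local minimizer of $f$ along the search geodesic. For $k\ge1$ this is the first stationary point along the geodesic.*

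*Proof.* **Step 1: the initial direction.** The orbit of Lemma 5.1 must be joined to a steepest descent start. The origin is a nondegenerate maximizer of $F$. So there is a point $\phi^\circ=O(\varepsilon)$, depending continuously on the data, with

$$\nabla F(\phi^\circ)=-\varepsilon_1\|g_1\|^2D_0/\|D_0\|^2 .$$

Suppose that, for some $T>0$,

$$\phi_0-TD_0\in\phi^\circ+2\pi\mathbb Z^m.\tag{5.4}$$

Start at $\phi_0-TD_0$. The negative gradient there points along $D_0$, and we step to $\phi_1$. For this step, $\langle g_1,y\rangle=\|g_1\|^2$ and $\langle y,D_0\rangle=\varepsilon_1\|g_1\|^2$. So the next HS direction is $D_1/\varepsilon_1$.

For $k\ge1$, (5.2) gives $\langle y_k,D_k\rangle=\varepsilon_k\|g_k\|^2$, so the next HS direction is $D_{k+1}/\varepsilon_{k+1}$. By section 2.1, all three methods can follow $\phi_1,\phi_2,\dots$, along which $\|g_k\|=1+O(\varepsilon)$.

We shall solve (5.4) with $T\to\infty$ and $\hat\varepsilon=\varepsilon T$ bounded. By (5.3), it then reads

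$$\psi_*-T\omega-\hat\varepsilon w_*+o(1)\in2\pi\mathbb Z^m,\tag{5.5}$$

where the term $o(1)$ is continuous in the parameters and uniformly small.

Condition (2.1) says that the ratio of the actual decrease to the linearly predicted decrease is at least $b_1$. For the first step, and uniformly for the later steps, this ratio is respectively

$$\frac{\sum_ia_i}{r\hat\varepsilon}+o(1)\qquad\text{and}\qquad q(0)-q(1)+o(1).\tag{5.6}$$

**Step 2: case (i).** Take $m=2$, $a_1=a_2=a$, $E=\{(t,t+\pi):t\in\mathbb R\}$, $\omega=(\pi,\pi)$ and $U=-I$. Let $\psi_*=(s,s+\pi)$ with $s\in(0,\pi)$. Put $\kappa=\cot s$ and $\nu=2a^2\sin^2s$. Then $h(t)=a\sin(s+\pi t)(-1,1)$, and $q$ and $w_*$ equal

$$q_1(t)=\frac{\nu r}{1+r}\Big(\frac1{1+r}-t\Big)(\cos\pi t+\kappa\sin\pi t),\qquad w^{(1)}=\frac{r\sqrt{\nu/2}}{1+r}\,(1,-1).$$

For an integer $M$, write $T=2M+\tau$ and use the lattice point $2\pi(-M,1-M)$. As $M\to\infty$, (5.5) tends to the system

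$$\hat\varepsilon=\frac{\pi(1+r)}{r\sqrt{2\nu}},\qquad\tau=\frac s\pi-\frac12.\tag{5.7}$$

Choose $\nu=1$, $r=1/2$ and $\kappa=-3/\pi$. Then $q'(1)=0$ and $q''(1)=-2-\pi^2/9$, and (5.1) holds. By Brouwer's theorem, a nonsingular zero of a smooth system persists under small continuous perturbations. So (5.4) has a solution $(\hat\varepsilon,\tau)$ for all large $M$, and it tends to (5.7).

The first ratio in (5.6) has limit at least $4/(3\pi)$, since $2a\ge\sqrt2$. The second has limit $1/9$. This proves case (i).

**Step 3: a model for case (ii).** Take $m=5$. Keep the two coordinates of Step 2, with $\nu,r,\kappa$ to be chosen again. Add three coordinates with $a_3=a_4=a_5=a'$, where $\frac32a'^2=1-\nu$. In these coordinates let

$$\psi_*=(s'-\tfrac{2\pi}3,\ s',\ s'+\tfrac{2\pi}3),\qquad\omega=\theta(1,1,1),$$

and let $E$ be the plane obtained by varying $s$ and $s'$ over $\mathbb R$. The new part of $h(t)$ has length $\sqrt{1-\nu}$ and rotates with angular speed $\theta$, so $U$ acts on it as a rotation. Hence $q=q_1+q_2$, where

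$$q_2(t)=(1-\nu)\sum_{j\ge1}r^j(t-j)\cos\big(\theta(t-j)\big).$$

With $\zeta=re^{i\theta}$, the second and third conditions in (5.1) become

$$\nu=\frac{1/r-1+\cos\theta}{1+\cos\theta},\tag{5.8}$$

$$\nu\Big(\frac1{1+r}+\frac{\kappa\pi r}{(1+r)^2}\Big)+(1-\nu)\Big(\operatorname{Re}\frac1{1-\zeta}-\theta\operatorname{Im}\frac{\zeta}{(1-\zeta)^2}\Big)=0.\tag{5.9}$$

These equations determine $\nu$ and $\kappa$, and hence $s,a,a'$, as smooth functions of $(\theta,r)$ wherever $0<\nu<1$.

Put $\kappa=2$ and $r=1-\varrho\theta$. After multiplication by $\theta$, the left side of (5.9) is smooth near $(\theta,\varrho)=(0,1)$. At $\theta=0$ it equals

$$\frac{\varrho(\varrho^2-1)}{2(\varrho^2+1)^2},$$

which has a simple zero at $\varrho=1$. So there is a smooth branch $r=1-\theta+O(\theta^2)$ on which $\kappa=2$.

Let $\theta\downarrow0$ on this branch. Then $\nu\to1/2$, and $q_1$ tends in $C^2[0,1]$ to

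$$\bar q(t)=\tfrac18(1-2t)(\cos\pi t+2\sin\pi t).$$

For $0\le t\le1$,

$$8\bar q'(t)=\big(2\pi(1-2t)-2\big)\cos\pi t-\big(4+\pi(1-2t)\big)\sin\pi t\le2\pi+2=8\bar q'(1).$$

Also, with $\upsilon_j=\theta(j-t)$, a Riemann sum gives, uniformly on $[0,1]$,

$$q_2''(t)=(1-\nu)\theta\sum_{j\ge1}r^j(2\sin\upsilon_j+\upsilon_j\cos\upsilon_j)\to\frac12\int_0^\infty e^{-\upsilon}(2\sin\upsilon+\upsilon\cos\upsilon)\,d\upsilon=\frac12 .$$

Since $q'(1)=0$, it follows that for small $\theta$ and $0\le t\le1$,

$$q'(t)=\bar q'(t)-\bar q'(1)-\big(\tfrac12+o(1)\big)(1-t)\le-\tfrac14(1-t).$$

Integrating the equality gives $q(0)-q(1)\to(\pi+2)/4$. Further, $\sum_ia_i\to\sqrt5+\sqrt3$, and $r\hat\varepsilon\to2\pi$ when $\hat\varepsilon$ is given by (5.7). Thus, for all small $\theta$ on the branch,

$$q'<0\text{ on }[0,1),\qquad q''(1)>0,\qquad q(0)-q(1)>\tfrac12,\qquad\frac{\sum_ia_i}{r\hat\varepsilon}>\tfrac12.\tag{5.10}$$

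These properties persist under small changes of $(\theta,r)$, because (5.9) keeps $q'(1)=0$.

**Step 4: solving (5.4) in case (ii).** The new part $w^{(2)}$ of $w_*$ is orthogonal to $(1,1,1)$. It has length $r\sqrt{1-\nu}/|1-\zeta|$ and rotates at unit angular speed with $s'$. Define

$$\Lambda(\theta,r)=\frac{(1+r)^2(1-\nu)}{\nu\,|1-\zeta|^2}.$$

On the branch, $\Lambda\to\infty$ as $\theta\downarrow0$. We may therefore fix a point $(\theta_0,r_0)$ of the branch at which (5.10) holds, $r_0<\cos\theta_0$, and $\Lambda=16(l-\frac13)^2$ for some positive integer $l$. At this point $\partial\Lambda/\partial r>0$, because $\nu$ and $|1-\zeta|$ both decrease with $r$.

Let $M'$ be an integer nearest to $M\theta_0/\pi$. Take $(\hat\varepsilon,r,s',\tau,\tau')$ as unknowns, and put

$$T=2M+\tau,\qquad\theta=(2\pi M'+\tau')/T,\qquad\varepsilon=\hat\varepsilon/T .$$

In the last three coordinates use the lattice point $-2\pi M'(1,1,1)+2\pi l(-1,0,1)$. As $M\to\infty$, we have $\theta\to\theta_0$. So (5.5) tends locally uniformly to the system, taken at $\theta=\theta_0$, that consists of (5.7) and

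$$\tau'=s',\qquad\hat\varepsilon\,w^{(2)}=2\pi(l-\tfrac13)(1,0,-1).\tag{5.11}$$

After eliminating $\hat\varepsilon$ by (5.7), equality of lengths in the last equation says that $\Lambda(\theta_0,r)=16(l-\frac13)^2$. This has the simple root $r_0$. Equality of directions then determines $s'$ modulo $2\pi$, and the remaining equations determine $\tau$ and $\tau'$. The limit system thus has a nonsingular zero. By Brouwer's theorem, (5.4) has solutions for all large $M$ that tend to this zero.

By (5.6) and (5.10), all steps satisfy (2.1). By (5.10) and the $C^2$ estimate of Lemma 5.1, each $t_k$ is a strict local minimizer of $F(\phi_k+tD_k)$ and its first stationary point on $t\ge0$. The first step of the algorithm runs along the line $\phi_0+tD_0$ and ends at $t=t_0$, so it too ends at a strict local minimizer. □

**Remark 5.3.** In these examples $\langle g_{k+1},y_k\rangle>0$ at every step, so truncating the coefficients in (2.6) at zero does not prevent the failure. In case (i) the steps end at local maximizers along the geodesics, as the Wolfe conditions permit. In case (ii) the first step is long and is not claimed to end at the first local minimizer. We do not know whether failure is possible when the first step must also do so, or when the QR retraction is used with $p\ge2$.
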